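# Calibrated Exploration Enhanced Expected Improvement Is Minimax Optimal for Bayesian Optimization with Changing Feasible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exploration enhanced expected improvement (E³I) averages expected improvement over incumbents obtained by Thompson sampling. For objectives in the reproducing kernel Hilbert space of the squared exponential kernel, Berk et al. state a regret bound of order $\sqrt{T\beta_T\gamma_T}$, where $\gamma_T$ is the maximum information gain and $\beta_T\gtrsim\gamma_T\log^3T$. We give a calibrated version of E³I for which $\beta_T$ is replaced by $\log\gamma_T$. Its regret is

$$O\big(\sqrt{T\gamma_T\log\gamma_T}\big)=O\Big(\sqrt{T(\log T)^{d+1}/(\log\log T)^{d-1}}\Big),$$

in expectation and with high probability. It needs neither a stopping rule nor the norm of the objective. The bound remains true when an adversary chooses the feasible set of each round after seeing the past. For that problem we prove a matching lower bound for all algorithms, which determines the minimax regret up to a constant factor.

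## 1 Introduction

Bayesian optimization is used when each evaluation of an objective is costly, as in laboratory experiments or the tuning of a learning algorithm. A Gaussian process summarizes the evaluations made so far, and an acquisition function turns this summary into the next query. The available queries may change along the way, for instance because earlier outcomes determine which experiments are permitted.

Expected improvement (EI) scores a point by the amount by which it is predicted to exceed an incumbent value. Berk et al. [1] proposed E³I, which takes the maxima of several Thompson samples as incumbents. Their main theorem asserts a regret bound of order $\sqrt{T\beta_T\gamma_T}$. The information gain enters this bound twice: once through the sum of the posterior variances, and once through the confidence parameter $\beta_T$. The same happens in the $O(\gamma_T\sqrt T)$ bounds for other forms of EI. In addition, the proof in [1] is known to contain an invalid step [16].

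We keep the posterior mean and the averaged acquisition function of E³I, but widen the posterior standard deviation point by point and clip the incumbents. The widening comes from a ratio of two regression variances. For the squared exponential kernel it replaces $\beta_T$ by $\log\gamma_T$, which is of order $\log\log T$.

Section 2 fixes the setting. Section 3 describes the method and proves a regret bound for stationary kernels, with explicit rates for the squared exponential and Matérn families. Section 4 shows that no algorithm can improve the squared exponential rate when the feasible sets change. Appendix A shows that some modification of E³I is needed, since the inequality derived in [1] fails for the original rule with exact posterior samples.

## 2 Bayesian Optimization and Expected Improvement

### 2.1 Bayesian Optimization

Fix a horizon $T\ge3$ and rescale the inputs to lie in $\mathcal X=[-1,1]^d$. In round $t$ the environment announces a nonempty compact set $\mathcal X_t\subseteq\mathcal X$, which may depend on the objective $f$ and on the whole past. The learner chooses $x_t\in\mathcal X_t$ and observes $y_t=f(x_t)+\epsilon_t$. The regret is

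$$R_T=\sum_{t=1}^Tr_t,\qquad r_t=\max_{x\in\mathcal X_t}f(x)-f(x_t).$$

The problem in [1] is the case in which $\mathcal X_t$ is constant.

Let $\mathcal F_{t-1}$ contain everything that precedes $\epsilon_t$, including $x_t$. We assume that, for a known $\sigma>0$,

$$\mathbb E[e^{\eta\epsilon_t}\mid\mathcal F_{t-1}]\le e^{\eta^2\sigma^2/2}\qquad(\eta\in\mathbb R).\tag{1}$$

This covers Gaussian noise and conditionally centred noise bounded by $\sigma$.

### 2.2 Gaussian Process

The kernel is real, continuous and stationary, with $k(x,x)=1$. By Bochner's theorem, $k(x,x')=\mathbb E_\omega e^{\mathrm i\omega\cdot(x-x')}$ for a random frequency $\omega$. The squared exponential (SE) kernel $\exp(-\|x-x'\|^2/(2l^2))$ corresponds to $\omega\sim\mathcal N(0,l^{-2}I)$. The objective lies in the reproducing kernel Hilbert space (RKHS) of $k$, so $|f(x)|\le\|f\|_k$.

With $\mathbf K_t=[k(x_i,x_j)]_{i,j\le t}$ and $\mathbf k_t(x)=[k(x_i,x)]_{i\le t}$, the posterior mean and variance are

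$$\mu_t(x)=\mathbf k_t(x)^\top(\mathbf K_t+\sigma^2I)^{-1}\mathbf y_t,\qquad\sigma_t^2(x)=1-\mathbf k_t(x)^\top(\mathbf K_t+\sigma^2I)^{-1}\mathbf k_t(x).$$

The maximum information gain is $\gamma_T=\max_{x_1,\dots,x_T\in\mathcal X}\frac12\log\det(I+\sigma^{-2}\mathbf K_T)$. For the SE kernel with fixed $d,l,\sigma$, Janz et al. [8] prove

$$\gamma_T\asymp(\log T)^{d+1}/(\log\log T)^d.\tag{2}$$

### 2.3 Acquisition Functions

Let $Z$ be standard normal with distribution function $\Phi$, and put $\tau(z)=\mathbb E(Z+z)_+=z\Phi(z)+\Phi'(z)$. The function $\tau$ is increasing, and

$$\Phi'(z+2)\le\tau(-z)\le\Phi'(z)\qquad(z\ge0).\tag{3}$$

The first inequality follows by restricting the expectation to $z+1\le Z\le z+2$.

Given the maxima $g_1^*,\dots,g_M^*$ of $M$ Thompson samples, E³I maximizes

$$\frac{\sigma_{t-1}(x)}M\sum_{m=1}^M\tau\Big(\frac{\mu_{t-1}(x)-g_m^*}{\sigma_{t-1}(x)}\Big).\tag{4}$$

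The analysis in [1] assumes that the search stops once the maximum of (4) falls below a threshold $\kappa$.

## 3 The Calibrated E³I Method

We first construct an auxiliary estimate of $f$ with an error bar, then insert it into E³I, and finally bound the regret.

### 3.1 Calibration

The construction has two parameters, an integer degree $n\ge1$ and a level $L$. Set

$$A=4\cdot3^d,\quad D=(3n)^d,\quad\Gamma=4D\log(4AT^2),\quad\Delta=\sqrt{\Gamma L/T},\quad H=2T\Delta.$$

We require $L\ge\log(6\Gamma)$, and equality is the default choice.

Write $x_j=\cos\vartheta_j$ with $\vartheta\in[0,\pi]^d$, and define a short and a long feature vector:

$$\psi(x)=(e^{\mathrm i\alpha\cdot\vartheta})_{\alpha\in\{0,\dots,n-1\}^d},\qquad\phi(x)=(e^{\mathrm i\alpha\cdot\vartheta})_{\alpha\in\{-n,\dots,2n-1\}^d}.$$

We abbreviate $\psi_t=\psi(x_t)$ and $\phi_t=\phi(x_t)$. A dagger denotes the conjugate transpose, and matrix norms are operator norms.

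Algorithm 1 maintains positive definite matrices $P_t,Q_t$ and a rectangular matrix $Y_t$. They define

$$u_t(x)=\phi(x)^\dagger P_t^{-1}\phi(x),\qquad v_t(x)=\psi(x)^\dagger Q_t^{-1}\psi(x),\qquad w_t(x)=\sqrt{u_t(x)/v_t(x)},$$

and the estimate and error bar

$$\hat f_t(x)=\frac{\operatorname{Re}\big[\phi(x)^\dagger P_t^{-1}Y_tQ_t^{-1}\psi(x)\big]}{v_t(x)},\qquad W_t(x)=\Delta+3\sqrt A\,w_t(x).\tag{5}$$

**Algorithm 1 (Calibration).** Start from $P_0=H^{-2}I$, $Q_0=I$ and $Y_0=0$. On receiving $(x_t,y_t)$:

1. Let $u,v,w$ be the values of $u_{t-1},v_{t-1},w_{t-1}$ at $x_t$.
2. Set $\lambda_t=\min\{1,w^2/(2\sigma^2L)\}$ if $w\ge\Delta$, and $\lambda_t=0$ otherwise.
3. Set $a_t=\lambda_t/u$ and $b_t=\lambda_t/(Av)$.
4. Set $P_t=P_{t-1}+a_t\phi_t\phi_t^\dagger$, $\;Q_t=Q_{t-1}+b_t\psi_t\psi_t^\dagger$ and $Y_t=Y_{t-1}+a_ty_t\phi_t\psi_t^\dagger$.

The weight of each observation in (5) is a product of two reproducing kernels. This imitates the de la Vallée Poussin kernel, which is a product of two Dirichlet kernels and is used for regression in [13]. Reducing the weight of uncertain observations is also an established device [6], as is approximating an RKHS by a finite-dimensional linear model [15].

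### 3.2 Calibrated Exploration Enhanced Expected Improvement

The calibrated standard deviation is

$$s_t(x)=\max\big\{\sigma_t(x),\ |\mu_t(x)-\hat f_t(x)|+W_t(x)\big\}.\tag{6}$$

**Algorithm 2 (Calibrated E³I).** For $t=1,\dots,T$:

1. Draw $M$ Thompson samples and find their maxima over $\mathcal X_t$.
2. Obtain $g_1^*,\dots,g_M^*$ by clipping these maxima to $[g^-,g^+]$, where $g^\pm=\max_{\mathcal X_t}(\mu_{t-1}\pm s_{t-1})$.
3. Query a maximizer $x_t\in\mathcal X_t$ of
$$\alpha_t(x)=\frac{s_{t-1}(x)}M\sum_{m=1}^M\tau\Big(\frac{\mu_{t-1}(x)-g_m^*}{s_{t-1}(x)}\Big).$$
4. Update the Gaussian process and Algorithm 1 with $(x_t,y_t)$.

The analysis uses only the fact that the incumbents lie in $[g^-,g^+]$. It therefore covers every $M\ge1$, exact posterior samples, and the sampler of [1] with any number of random features.

### 3.3 Convergence

Theorem 3 of [1] states $R_T\lesssim\sqrt{T\beta_T\gamma_T}$ with the parameter $\beta_T=2\|f\|_k^2+300\gamma_T\log^3(T/\delta)$ of [14]. It reports this as $O(\sqrt{T(\log T)^{d+4}})$ for the SE kernel. The proof bounds the sum of the posterior variances at the maximizer by the information gain, a step that Takeno et al. [16] showed to be invalid. Their own guarantee for sampled incumbents concerns $M=1$ and an objective drawn from the prior.

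For a fixed RKHS objective, the best bound we know for noisy EI is $O(\gamma_T\sqrt T)$, obtained by rescaling the variance [20]; see [16, Section 3.2]. GP-UCB has the same bound [4], and its proof allows changing feasible sets. Vakili et al. [18] asked whether the underlying confidence multiplier can be reduced. Hu and Simchi-Levi [7] showed that for some kernels it cannot.

Smaller regret is available through sample splitting and elimination [19, 3, 11]. On a fixed cube, Ma and Scarlett [12] give $O(\sqrt{T\gamma_T})$ for the SE kernel. Those analyses do not allow the feasible sets to react to past observations. Jin [9] studies such sets for linear rewards. For the SE kernel with arbitrary adaptively chosen sets, we know of no earlier bound within a factor $(\log T)^{O(1)}$ of $\sqrt{T\gamma_T}$ with an exponent independent of $d$.

The kernel enters our analysis through

$$\zeta_n=\Big(\mathbb E_\omega\big[\min\{1,\|\omega\|_1^n/n!\}^2\big]\Big)^{1/2}.$$

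Throughout this subsection, $B$ is a number such that

$$\|f\|_k\le B,\qquad1\le B\le\sqrt T,\qquad B\zeta_n\le\Delta.\tag{7}$$

For $\delta\in(0,1)$ we write $\chi=\sqrt{1+L^{-1}\log(1/\delta)}$. We begin with an approximation lemma, whose second part uses the low-rank decomposition of [17, 8].

**Lemma 1.** *There is a real polynomial $p$ of total degree less than $n$ with $\sup_{\mathcal X}|f-p|\le\zeta_n\|f\|_k$. Moreover,*

$$2\gamma_T\le n^d\log(1+T/\sigma^2)+T\zeta_n^2/\sigma^2.$$

*Proof.* We can write $f(x)=\mathbb E_\omega[h(\omega)e^{\mathrm i\omega\cdot x}]$, where $h$ depends linearly on $f$ and $\mathbb E|h|^2=\|f\|_k^2$. Where $\|\omega\|_1^n\le n!$, replace the exponential by its Taylor polynomial of degree $n-1$. Elsewhere replace it by zero. On $\mathcal X$ this changes the exponential by at most $\min\{1,\|\omega\|_1^n/n!\}$. Let $p$ be the real part of the resulting expectation. The Cauchy–Schwarz inequality gives the first claim.

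The map $f\mapsto p$ is linear and continuous, with rank at most $n^d$. Split the RKHS orthogonally along its null space. This gives $k=k'+k''$, where $k'$ has rank at most $n^d$, $k'(x,x)\le1$, and $k''(x,x)\le\zeta_n^2$ on $\mathcal X$. By concavity of $\log\det$, the Gram matrices satisfy

$$\log\det(I+\sigma^{-2}\mathbf K)\le\log\det(I+\sigma^{-2}\mathbf K')+\sigma^{-2}\operatorname{tr}\mathbf K''.$$

The second claim follows. □

The next lemma is the central step. The determinant of $P_t$ grows much faster than that of $Q_t$, yet it cannot get far ahead of a fixed power of it.

**Lemma 2.** *For every sequence of queries, $\Delta^2a_t\le Ab_t$ for all $t$, and $\sum_{t=1}^T\lambda_t\le\Gamma$.*

*Proof.* We have $Ab_t=w_{t-1}(x_t)^2a_t$, and $a_t=0$ unless $w_{t-1}(x_t)\ge\Delta$. This proves the first claim.

Put $S=\sum_t\lambda_t$. Since $0\le\lambda_t\le1$, the rank-one determinant formula gives

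$$\log\det P_T=-D\log H^2+\sum_t\log(1+\lambda_t)\ge-D\log H^2+S/2,$$

$$\log\det Q_T=\sum_t\log(1+\lambda_t/A)\le S/A.$$

The vector $\phi$ consists of the $3^d$ blocks $e^{\mathrm inj\cdot\vartheta}\psi$ with $j\in\{-1,0,1\}^d$. The scalar factors have modulus one, so every diagonal block of $P_T$ equals

$$G=H^{-2}I+\sum_ta_t\psi_t\psi_t^\dagger.$$

By the first claim and $H\ge\Delta$, we have $G\preceq A\Delta^{-2}Q_T$. Fischer's inequality bounds the determinant of a positive definite matrix by the product of the determinants of its diagonal blocks. Hence

$$\log\det P_T\le3^d\log\det G\le D\log(A/\Delta^2)+S/4.$$

Comparing the two bounds on $\log\det P_T$ gives $S\le4D\log(AH^2/\Delta^2)=\Gamma$. □

We control the noise in operator norm, where dimension costs only a logarithm. Goranci et al. [5] proved a Freedman-type matrix inequality in which the normalization evolves with the data. The following is a sub-Gaussian inequality based on that idea.

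**Lemma 3.** *Let $V_0\preceq\dots\preceq V_T$ be positive definite $N\times N$ matrices, with $V_0$ deterministic, and let $G_1,\dots,G_T$ be Hermitian. Suppose that $V_t$ and $G_t$ are $\mathcal F_{t-1}$-measurable, and that for constants $c,\Lambda>0$,*

$$G_tV_t^{-1}G_t\preceq c(V_t-V_{t-1}),\qquad\log(\det V_T/\det V_0)\le\Lambda.$$

*Then, with probability at least $1-\delta$, for all $t\le T$,*

$$\sum_{i\le t}\epsilon_iG_i\preceq\sigma\sqrt{2c\log\big((N+\Lambda)/\delta\big)}\;V_t.$$

*Proof.* For $\eta>0$ define

$$Z_t=V_t^{-1/2}\Big(\eta\sum_{i\le t}\epsilon_iG_i-\tfrac12c\eta^2\sigma^2(V_t-V_0)\Big)V_t^{-1/2}.$$

Let $U=V_t^{-1/2}V_{t-1}^{1/2}$ and $F=V_t^{-1/2}G_tV_t^{-1/2}$. Both are $\mathcal F_{t-1}$-measurable, and $\|U\|\le1$. The hypothesis gives

$$Z_t\preceq UZ_{t-1}U^\dagger+\eta\epsilon_tF-\tfrac12\eta^2\sigma^2F^2.$$

Diagonalizing $F$ and using (1), we find $\mathbb E[\exp(\eta\epsilon_tF-\frac12\eta^2\sigma^2F^2)\mid\mathcal F_{t-1}]\preceq I$. The trace exponential is monotone and obeys the Golden–Thompson inequality $\operatorname{tr}e^{X+X'}\le\operatorname{tr}(e^Xe^{X'})$ for Hermitian $X,X'$. Therefore

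$$\mathbb E[\operatorname{tr}e^{Z_t}\mid\mathcal F_{t-1}]\le\operatorname{tr}\exp(UZ_{t-1}U^\dagger).$$

For $\|\xi\|\le1$, the scalar Jensen inequality in an eigenbasis of $Z_{t-1}$ gives

$$\exp(\xi^\dagger Z_{t-1}\xi)\le\xi^\dagger e^{Z_{t-1}}\xi+1-\|\xi\|^2.$$

Apply this to $\xi=U^\dagger\xi'$, where $\xi'$ runs over an orthonormal eigenbasis of $UZ_{t-1}U^\dagger$, and sum. Using $\|U\|\le1$ and $1-x\le-\log x$, we obtain

$$\operatorname{tr}\exp(UZ_{t-1}U^\dagger)\le\operatorname{tr}e^{Z_{t-1}}+\operatorname{tr}(I-UU^\dagger)\le\operatorname{tr}e^{Z_{t-1}}+\log\frac{\det V_t}{\det V_{t-1}}.$$

Thus $\operatorname{tr}e^{Z_t}+\Lambda-\log(\det V_t/\det V_0)$ is a nonnegative supermartingale. It starts at $N+\Lambda$ and dominates $\operatorname{tr}e^{Z_t}$.

Put $\ell=\log((N+\Lambda)/\delta)$. By Ville's maximal inequality, $Z_t\preceq\ell I$ for all $t$ with probability at least $1-\delta$. On this event $\sum_{i\le t}\epsilon_iG_i\preceq(\ell/\eta+c\eta\sigma^2/2)V_t$. Take $\eta=\sigma^{-1}\sqrt{2\ell/c}$. □

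**Lemma 4.** *With probability at least $1-\delta/2$, we have $|f(x)-\hat f_t(x)|\le\chi W_t(x)$ for all $0\le t\le T$ and $x\in\mathcal X$.*

*Proof.* Take $p$ from Lemma 1. By (7), $|f-p|\le\Delta$ and $|p|\le\sqrt T+\Delta\le H$ on $\mathcal X$.

As a function of $\vartheta$, the polynomial $p$ has frequencies in $\{-n,\dots,n\}^d$. Each entry of $p\psi$ is therefore a linear combination of the entries of $\phi$. So there is a matrix $\Theta$ with

$$p\,\psi^\dagger=\phi^\dagger\Theta\qquad\text{for all }\vartheta\in[-\pi,\pi]^d.\tag{8}$$

Multiplying (8) by a vector and applying Parseval's identity to both sides shows that $\|\Theta\|\le H$. It also follows from (8) that $Y_t=(P_t-P_0)\Theta+E_t+S_t$, where

$$E_t=\sum_{i\le t}a_i\big(f(x_i)-p(x_i)\big)\phi_i\psi_i^\dagger,\qquad S_t=\sum_{i\le t}a_i\epsilon_i\phi_i\psi_i^\dagger.$$

Substitute this into (5). Since $\phi^\dagger\Theta Q_t^{-1}\psi=p\,v_t$, we get

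$$|\hat f_t(x)-p(x)|\le w_t(x)\,\big\|P_t^{-1/2}(E_t+S_t-P_0\Theta)Q_t^{-1/2}\big\|.\tag{9}$$

We bound the three terms separately.

*Regularization.* We have $\|P_t^{-1/2}P_0\Theta Q_t^{-1/2}\|\le H\cdot H^{-2}\cdot H=1$.

*Approximation.* For any vectors $\xi,\xi'$, the Cauchy–Schwarz inequality and Lemma 2 give

$$|\xi^\dagger E_t\xi'|^2\le\Big(\sum_{i\le t}a_i|\phi_i^\dagger\xi|^2\Big)\Big(\sum_{i\le t}\Delta^2a_i|\psi_i^\dagger\xi'|^2\Big)\le A\,(\xi^\dagger P_t\xi)(\xi'^\dagger Q_t\xi').$$

Hence $\|P_t^{-1/2}E_tQ_t^{-1/2}\|\le\sqrt A$.

*Noise.* Define

$$V_t=\begin{pmatrix}P_t&0\\0&Q_t\end{pmatrix},\qquad G_t=a_t\begin{pmatrix}0&\phi_t\psi_t^\dagger\\\psi_t\phi_t^\dagger&0\end{pmatrix}.$$

These matrices depend only on $x_1,\dots,x_t$. In the notation of Algorithm 1,

$$a_t^2v=a_t\lambda_t/w^2,\qquad a_t^2u=Ab_t\lambda_t/w^2,\qquad\lambda_t/w^2\le1/(2\sigma^2L).$$

Consequently,

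$$G_tV_t^{-1}G_t\preceq G_tV_{t-1}^{-1}G_t=a_t^2\begin{pmatrix}v\,\phi_t\phi_t^\dagger&0\\0&u\,\psi_t\psi_t^\dagger\end{pmatrix}\preceq\frac A{2\sigma^2L}(V_t-V_{t-1}).$$

The dimension is $N=D+n^d\le\Gamma$. By Lemma 2, $\log(\det V_T/\det V_0)\le(1+1/A)\sum_t\lambda_t\le2\Gamma$.

Apply Lemma 3 with failure probability $\delta/2$, and note that $\log(6\Gamma/\delta)\le L\chi^2$. It gives $\sum_{i\le t}\epsilon_iG_i\preceq\chi\sqrt A\,V_t$ for all $t$. The largest eigenvalue of $V_t^{-1/2}(\sum_{i\le t}\epsilon_iG_i)V_t^{-1/2}$ equals $\|P_t^{-1/2}S_tQ_t^{-1/2}\|$, so this norm is at most $\chi\sqrt A$.

By (9), $|f-\hat f_t|\le\Delta+(1+\sqrt A+\chi\sqrt A)w_t\le\chi W_t$. □

We also need the standard fact that the posterior mean is accurate on average along the queries.

**Lemma 5.** *We have $\sum_t\sigma_{t-1}^2(x_t)\le2(1+\sigma^2)\gamma_T$. With probability at least $1-\delta/2$, the errors $e_t=f(x_t)-\mu_{t-1}(x_t)$ satisfy*

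$$\sum_te_t^2\le2(1+\sigma^2)\big(B^2+4\gamma_T+8\log(4/\delta)\big).$$

*Proof.* Let $c_t=\sigma^2/(\sigma^2+\sigma_{t-1}^2(x_t))$, so that $\sigma^2/(1+\sigma^2)\le c_t\le1$. Factoring the $\mathcal N(0,\mathbf K_T+\sigma^2I)$ density into conditional densities gives the algebraic identities

$$\sum_t\log(1/c_t)=\log\det(I+\sigma^{-2}\mathbf K_T),\qquad\sum_tc_t(e_t+\epsilon_t)^2=\sigma^2\mathbf y_T^\top(\mathbf K_T+\sigma^2I)^{-1}\mathbf y_T.$$

The first yields $\sum_t(1-c_t)\le2\gamma_T$, and hence the variance bound.

The right side of the second equals $\min_g\{\sum_t(y_t-g(x_t))^2+\sigma^2\|g\|_k^2\}$; see [21]. Taking $g=f$ gives

$$\sum_tc_te_t^2\le\sigma^2B^2+\sum_t(1-c_t)\epsilon_t^2-2\sum_tc_te_t\epsilon_t.\tag{10}$$

Averaging (1) over a Gaussian $\eta$ shows that $\mathbb E[e^{a\epsilon_t^2/(2\sigma^2)}\mid\mathcal F_{t-1}]\le(1-a)^{-1/2}\le e^a$ for $0\le a\le1/2$. Use this with $a=(1-c_t)/2$, and use (1) with $\eta=-c_te_t/(2\sigma^2)$. By Markov's inequality for the two resulting exponential supermartingales, each of the following holds with probability at least $1-\delta/4$:

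$$\sum_t(1-c_t)\epsilon_t^2\le4\sigma^2\big(\gamma_T+\log(4/\delta)\big),\qquad-2\sum_tc_te_t\epsilon_t\le\tfrac12\sum_tc_te_t^2+4\sigma^2\log(4/\delta).$$

Insert both into (10) and use the lower bound on $c_t$. □

The last lemma bounds the regret of a round by the width at the queried point alone. It adapts the EI comparison arguments of [2, 20].

**Lemma 6.** *Suppose that $|f-\mu_{t-1}|\le\chi s_{t-1}$ on $\mathcal X_t$, and let $s=s_{t-1}(x_t)$. Then, for an absolute constant $C$,*

$$r_t\le Ce^{3\chi^2/4}\,s\sqrt{\log(e+s^2/\Delta^2)}.$$

*Proof.* Let $x^+$ attain $g^+$, and put $z=(g^--\mu_{t-1}(x_t))/s\ge-1$. Since every incumbent lies in $[g^-,g^+]$,

$$\tau(-1)\Delta\le\tau(-1)s_{t-1}(x^+)\le\alpha_t(x^+)\le\alpha_t(x_t)\le\tau(-z)s\le\tau(1)s.\tag{11}$$

As $\tau(1)/\tau(-1)<14$, we have $g^+-g^-\le2s_{t-1}(x^+)\le28s$. If $z>0$, then (3) and (11) give $z^2\le2\log(5s/\Delta)$. In either case,

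$$g^+-f(x_t)\le\Big(28+\sqrt{2\log(5s/\Delta)}+\chi\Big)s.\tag{12}$$

Let $x^*$ maximize $f$ on $\mathcal X_t$. If $f(x^*)\le g^+$, then (12) proves the lemma.

Otherwise $\mu_{t-1}(x^*)-g_m^*\ge-\chi s_{t-1}(x^*)$ for every $m$, so

$$\tau(-\chi)s_{t-1}(x^*)\le\alpha_t(x^*)\le\alpha_t(x_t)\le\tau(1)s.$$

Using $\mu_{t-1}(x^*)\le g^+$ and (3), we conclude that

$$f(x^*)-g^+\le\chi s_{t-1}(x^*)\le\frac{\chi\tau(1)}{\Phi'(\chi+2)}\,s\le Ce^{3\chi^2/4}s.$$

Add this to (12). □

These lemmas give the main theorem.

**Theorem 7.** *Assume (1) and (7). For every $M\ge1$, every rule for choosing the feasible sets and every $\delta\in(0,1)$, calibrated E³I satisfies, with probability at least $1-\delta$,*

$$R_T\le C\,\delta^{-1/L}\sqrt{T\big(\Gamma L+B^2\log(e+B)\big)}+2B\Gamma,$$

*where $C$ depends only on $d$ and $\sigma$. The same bound holds for $\mathbb ER_T$ with $\delta^{-1/L}$ replaced by $2$.*

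*Proof.* Work on the events of Lemmas 4 and 5, and let $C$ change from line to line. By (6) and $\chi\ge1$,

$$|f-\mu_t|\le\chi s_t,\qquad s_t\le\sigma_t+|f-\mu_t|+2\chi W_t.\tag{13}$$

By Lemma 2, at most $\Gamma$ rounds have $\lambda_t=1$. They contribute at most $2B\Gamma$ to the regret.

Let $\mathcal I$ be the set of the other rounds. For $t\in\mathcal I$, the definition of $\lambda_t$ gives $w_{t-1}(x_t)^2\le\Delta^2+2\sigma^2L\lambda_t$. Lemma 2 and $T\Delta^2=\Gamma L$ then give

$$\sum_{t\in\mathcal I}W_{t-1}(x_t)^2\le C\Gamma L.$$

Lemma 1 and (7) give $\gamma_T\le C\Gamma L$, and we also have $\log(4/\delta)\le L\chi^2$. By (13) and Lemma 5,

$$\Sigma:=\sum_{t\in\mathcal I}s_{t-1}(x_t)^2\le C\chi^2(\Gamma L+B^2).$$

Lemma 6, the Cauchy–Schwarz inequality and concavity of the logarithm now yield

$$\sum_{t\in\mathcal I}r_t\le Ce^{3\chi^2/4}\sqrt{T\Sigma\log\Big(e+\frac\Sigma{\Gamma L}\Big)}\le C\chi^2e^{3\chi^2/4}\sqrt{T\big(\Gamma L+B^2\log(e+B)\big)}.$$

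The second step uses $(a+B^2)\log(e+B^2/a)\le a+3B^2\log(e+B)$ for $a\ge1$. Finally, $\chi^2e^{3\chi^2/4}\le4e^{\chi^2}=4e\,\delta^{-1/L}$.

For fixed $L$ the algorithm does not depend on $\delta$, so we may integrate the quantile bound over $\delta\in(0,1)$. Since $L\ge2$, we have $\int_0^1\delta^{-1/L}\,d\delta\le2$. □

**Corollary 8 (SE kernel).** *Let $n$ be the least positive integer with $(\sqrt2d/l)^n/\sqrt{n!}\le1/T$, and let $L=\log(6\Gamma)$. For fixed $B\ge1$, uniformly over $\|f\|_k\le B$ and over all rules for choosing the feasible sets,*

$$R_T=O\big(\sqrt{T\gamma_T\log\gamma_T}\big)=O\Bigg(\sqrt{\frac{T(\log T)^{d+1}}{(\log\log T)^{d-1}}}\Bigg),$$

*both in expectation and with probability at least $1-1/\log T$. For any $\delta\in(0,1)$, the choice $L=\log(6\Gamma/\delta)$ gives $O(\sqrt{T\gamma_T\log(\gamma_T/\delta)})$ with probability at least $1-\delta$. Neither choice uses $B$.*

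*Proof.* Minkowski's inequality and $\mathbb EZ^{2n}\le2^nn!$ give $\zeta_n\le(\sqrt2d/l)^n/\sqrt{n!}\le1/T$. Since $\Delta\ge T^{-1/2}$, condition (7) holds once $T\ge B^2$. Stirling's formula gives $n\asymp\log T/\log\log T$, so $\Gamma\asymp\gamma_T$ by (2). In both probability statements $\delta^{-1/L}\le e$. Apply Theorem 7. □

**Corollary 9 (Matérn kernels).** *Fix a smoothness $\nu>0$ and a norm bound $B\ge1$. Take $L=\log(6\Gamma)$ and $n=\lceil C_1(T/\log^2T)^{1/(2\nu+d)}\rceil$, with $C_1$ large enough in terms of $B$ and the kernel. Then*

$$\mathbb ER_T=O\Big(T^{\frac{\nu+d}{2\nu+d}}(\log T)^{\frac{2\nu}{2\nu+d}}\Big).$$

*Proof.* The spectral density is $O(\|\omega\|^{-2\nu-d})$, so $\Pr(\|\omega\|_1>n/6)=O(n^{-2\nu})$. On the complementary event, $\|\omega\|_1^n/n!\le2^{-n}$. Thus $\zeta_n=O(n^{-\nu})$. Since $\Gamma L\asymp n^d\log^2T$, the choice of $n$ ensures (7) for large $T$. Apply Theorem 7. □

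The power of $T$ in Corollary 9 is optimal and is also attained by other methods [12]. By comparison, the expression $\sqrt{T\beta_T\gamma_T}$ of [1] is not sublinear when $\nu\le d/2$.

## 4 Optimality

### 4.1 A Matching Lower Bound

We now show that every factor in the first bound of Corollary 8 is necessary. The construction places about $(\log T/\log\log T)^d$ independent slopes in the unit ball of the RKHS. The environment offers points with equal posterior means, and moves them outward as the slopes become better known. Geometrically growing inputs were used by Li et al. [10] to obtain a factor $\sqrt{\log T}$ for linear bandits.

Let $\mathbf e_1$ be the first coordinate vector.

**Lemma 10.** *Let $k$ be the SE kernel, $q\ge2$ and $\mathcal Z=\{-1/q,-2/q,\dots,-1\}^d$. There is $C_0=C_0(d,l)$ with the following property. For every $\theta\in\mathbb R^{\mathcal Z}$ there is a function $f_\theta$ such that*

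$$\|f_\theta\|_k\le q^{C_0q}\|\theta\|_\infty,\qquad|f_\theta(z+u\mathbf e_1)-u\theta_z|\le l^{-2}u^2\|f_\theta\|_k\quad(z\in\mathcal Z,\ u\in\mathbb R).$$

*Proof.* Let $p_z$ be the tensor Lagrange polynomial that equals one at $z$ and vanishes on the rest of $\mathcal Z$. Put

$$h_z(x)=\big((x-z)\cdot\mathbf e_1\big)\,p_z(x)^2\,e^{(\|z\|^2-\|x\|^2)/(2l^2)},\qquad f_\theta=\sum_z\theta_zh_z.$$

Then $f_\theta(z)=0$ and $\partial_1f_\theta(z)=\theta_z$ on $\mathcal Z$. The spectral representation gives $|\partial_1^2f_\theta|\le\sqrt3\,l^{-2}\|f_\theta\|_k$. Taylor's theorem proves the second inequality.

For the first, expanding $e^{x\cdot x'/l^2}$ in the kernel shows that $x^\alpha e^{-\|x\|^2/(2l^2)}$ has norm at most $l^{|\alpha|}\sqrt{\alpha!}$. The polynomial part of $h_z$ is a product of at most $2dq$ affine factors. In each factor, the absolute values of the coefficients sum to at most $2q$. Hence

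$$\|h_z\|_k\le e^{d/(2l^2)}\big(2q\max\{1,l\}\sqrt{2dq}\big)^{2dq}.$$

Sum over the $q^d$ points of $\mathcal Z$. □

**Theorem 11.** *Fix $d,l,\sigma$, the SE kernel and independent $\mathcal N(0,\sigma^2)$ noise. There is $c>0$ such that, for all large $T$, some rule for choosing finite feasible sets from the past queries and observations has the following property. For every algorithm there is an $f$ with $\|f\|_k\le1$ and*

$$\Pr\Big(R_T\ge c\sqrt{T\gamma_T\log\gamma_T}\Big)\ge1-o(1).$$

*The $o(1)$ term does not depend on the algorithm.*

*Proof.* Let $q$ be the largest integer with $2q^{C_0q}\le T^{1/20}$, so that $q\asymp\log T/\log\log T$. Call the $K=q^d$ points of $\mathcal Z$ *sites*. Set

$$b=T^{-1/20},\qquad\rho=T^{-1/10},\qquad\eta=\frac{K\log T}{10T},\qquad\pi_j=\rho^{-2}(1+\eta)^j.$$

*The environment.* Divide time into sweeps $j=0,1,\dots$ of $K$ rounds, the last of which may be incomplete. Every query will have the form $z_t+u_t\mathbf e_1$ for a site $z_t$. With sums over the rounds $i<t$ in which $z_i=z$, define

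$$\pi_{t,z}=\rho^{-2}+\sigma^{-2}\sum u_i^2,\qquad\hat\theta_{t,z}=\pi_{t,z}^{-1}\Big(b\rho^{-2}+\sigma^{-2}\sum u_iy_i\Big).$$

Let $\bar\theta_{t,z}$ be $\hat\theta_{t,z}$ clipped to $[b/2,2b]$. In round $t$ of sweep $j$, the feasible set contains one point for each site $z$ not yet queried in that sweep, namely

$$z+u_{t,z}\mathbf e_1,\qquad u_{t,z}=\sigma\sqrt{\eta\pi_j}\;b/\bar\theta_{t,z}.$$

Since $j\le T/K$, we have $\pi_j\le T^{3/10}$. Hence $0<u_{t,z}\le T^{-7/20+o(1)}\le T^{-1/3}$ for large $T$. In particular, the offered points are distinct and lie in $\mathcal X$.

An offered site has been queried exactly once in each earlier sweep. Since $\pi_j=\rho^{-2}+\eta\sum_{i<j}\pi_i$, it follows that $\pi_j/4\le\pi_{t,z}\le4\pi_j$. Therefore

$$\tfrac14\sigma\sqrt\eta\le u_{t,z}/\sqrt{\pi_{t,z}}\le4\sigma\sqrt\eta.\tag{14}$$

*A linear model.* Draw the $\theta_z$ independently from $\mathcal N(b,\rho^2)$. Suppose first that the observations are $y_t=u_t\theta_{z_t}+\epsilon_t$. Define $\tilde r_t=\max_zu_{t,z}\theta_z-u_t\theta_{z_t}\ge0$, where the maximum is over the offered sites.

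The queries depend only on past observations and on randomness independent of $\theta$. So, given the observed past and the choice $z_t$, Bayes' rule shows that the variables

$$Z_{t,z}=\sqrt{\pi_{t,z}}\,(\theta_z-\hat\theta_{t,z})$$

are independent and standard normal. Also $\mathbb E(\hat\theta_{t,z}-b)^2\le\rho^2$, because $\hat\theta_{t,z}$ is a conditional expectation of $\theta_z$. By Chebyshev's inequality, the probability that any estimate is clipped in round $t$ is at most $4K\rho^2/b^2=o(1)$.

Consider a round in which at least $K/2$ sites are offered. With probability $1-o(1)$, uniformly in $t$ and in the algorithm, all of the following hold:

- No estimate is clipped, so $u_{t,z}\hat\theta_{t,z}$ is the same at all offered sites.
- Some offered site has $Z_{t,z}\ge\sqrt{\log K}$. This fails with probability at most $\exp(-\frac K2\Phi(-\sqrt{\log K}))$.
- The chosen site has $Z_{t,z_t}\le\sqrt{\log K}/32$.

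In that case (14) gives $\tilde r_t\ge\sigma\sqrt{\eta\log K}/8$.

The rounds with at least $K/2$ offered sites form a deterministic set of size at least $T/2$. The expected number of them in which one of the three conditions fails is $o(T)$. By Markov's inequality, with probability $1-o(1)$,

$$\sum_t\tilde r_t\ge\frac{\sigma T}{32}\sqrt{\eta\log K}=\frac\sigma{32\sqrt{10}}\sqrt{TK\log T\log K}.\tag{15}$$

*Transfer to the RKHS.* We have $\|\theta\|_\infty\le2b$ with probability $1-o(1)$. So there is a fixed $\theta$ with $\|\theta\|_\infty\le2b$ for which (15) holds with probability $1-o(1)$ in the linear model.

By Lemma 10, $\|f_\theta\|_k\le1$, and $f_\theta$ differs from the linear model by at most $l^{-2}T^{-2/3}$ at every offered point. The algorithm and the environment follow the same rules in both models. By the chain rule, the Kullback–Leibler divergence between the two laws of the history is at most

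$$T\cdot\frac{l^{-4}T^{-4/3}}{2\sigma^2}=o(1).$$

By Pinsker's inequality, (15) also holds with probability $1-o(1)$ when the observations come from $f_\theta$.

Finally, $R_T\ge\sum_t\tilde r_t-2l^{-2}T^{1/3}$. By (2), $K\log T\asymp\gamma_T$ and $\log K\asymp\log\gamma_T$, which completes the proof. □

Corollary 8 and Theorem 11 together determine the minimax regret for the SE kernel with Gaussian noise:

$$\inf_{\text{algorithms}}\ \sup_{\|f\|_k\le1,\ \text{environments}}\mathbb ER_T\ \asymp\ \sqrt{\frac{T(\log T)^{d+1}}{(\log\log T)^{d-1}}}.$$

The same rate holds for the $(1-\delta)$-quantile of the regret, for each fixed $\delta\in(0,1)$. Calibrated E³I attains it in both senses.

### 4.2 Computational Considerations and Scope

With rank-one updates of $P_t^{-1}$ and $Q_t^{-1}$, calibration adds $O(D^2)$ arithmetic operations per observation and per evaluation of the acquisition function. For the SE kernel in fixed dimension this is polylogarithmic in $T$. The constants grow exponentially with $d$, and we make no empirical claims.

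The optimality statement concerns changing feasible sets. On a fixed domain, Corollary 8 improves on [1] and on the $O(\gamma_T\sqrt T)$ bounds for EI. It exceeds the elimination bound of [12] by a factor of order $\sqrt{\log\log T}$. Theorem 11 shows that the bound of [12] cannot be extended to changing feasible sets by any algorithm.

## 5 Conclusion

A pointwise calibration of the posterior standard deviation gives E³I regret $O(\sqrt{T\gamma_T\log\gamma_T})$ for the squared exponential kernel. The guarantee holds for any number of Thompson samples, without a stopping rule, and for adaptively chosen feasible sets. In that setting it is optimal up to a constant factor. We have not determined the asymptotic regret of uncalibrated E³I on a fixed RKHS function.

## Appendix A: The Uncalibrated Rule

The proof of [1, Theorem 3] ends with the inequality

$$R_T\le\sqrt{\frac{2T\gamma_T}{\log(1+\sigma^{-2})}}\Bigg(\sqrt{3\Big(\beta_T+1+\log\frac1{2\pi\kappa^2}\Big)}+\sqrt{\beta_T}\Bigg).\tag{16}$$

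We show that it fails for the rule (4) with exact posterior samples and any fixed $M$.

Take a two-point domain $\{x',x''\}$ and an SE kernel with $k(x',x'')=1/2$. Let $f=2(\log T)\,k(\cdot,x'')$, $\sigma=1$ and $\kappa=T^{-3}$. Let the noise be independent and uniform on $\{-1,1\}$, and start with one observation at $x'$. Since $\|f\|_k=2\log T$, the right side of (16) is $\sqrt T(\log T)^{O(1)}$ for fixed $\delta$.

Put $z=2\sqrt{\log T}$. With probability at least $1-4M/T$, every sampled value in the run lies within $z$ posterior standard deviations of its posterior mean. Work on this event, and suppose that the first $j\le T$ observations were all made at $x'$. Then

$$\mu_j(x')\ge\frac{\log T-1}2,\qquad\mu_j(x'')=\frac{\mu_j(x')}2,\qquad\sigma_j(x')=\frac1{\sqrt{j+1}},\qquad\sigma_j(x'')\le1.$$

For large $T$ we have $\mu_j(x')/2>2z$, so every sample is maximized at $x'$. Thus $|g_m^*-\mu_j(x')|\le z\sigma_j(x')$ for all $m$.

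By (3), the value of (4) at $x'$ is at least $(T+1)^{-1/2}\Phi'(z+2)>\kappa$. Its value at $x''$ is at most $\tau(z-\mu_j(x')/2)=e^{-\Omega(\log^2T)}<\kappa$. The rule therefore does not stop, and it queries $x'$ again. By induction $R_T=T\log T$, which contradicts (16). For calibrated E³I on the same instance, Theorem 7 gives $\sqrt T(\log T)^{O(1)}$.
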